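# On the Block Length Needed for Alignment in Non-Linear Deterministic Interference Channels

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper asks how many time slots interference alignment needs on a deterministic channel defined by a fixed integer polynomial modulo a large prime $q$. When the polynomial is linear, single-letter inputs attain the degrees of freedom (DoF). For every $k\ge3$ and $\epsilon>0$, we construct a non-linear symmetric channel, with a large but fixed number $K$ of users, whose DoF is within $\epsilon K$ of $K/2$. On this channel, the best normalized sum rate over $n\le 2(q^k-1)$ slots is $Kn/(4(q^k-1))$, up to an error of $\epsilon K$. Thus, alignment on a time-invariant channel can require a block length equal to an arbitrarily high power of the alphabet size. The converse holds for all codes.

## I. INTRODUCTION

Interference alignment provides $K/2$ degrees of freedom on many $K$-user linear channels [2]. Jafarian and Vishwanath [1] studied alignment for deterministic channels given by polynomials over a prime field, and called for a theory that covers general non-linear channels. Every scheme proposed in [1] spans one or two time slots. It is natural to ask whether short schemes suffice for all polynomial channels.

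The cost of alignment in time has been studied mainly for linear channels. Bresler and Tse [3] and Li and Özgür [4] bound the channel diversity needed by vector-space schemes. Ergodic alignment [5] waits for a complementary fading state, which takes about $q^{K^2}$ slots over a field of size $q$. Schemes with smaller exponents are given in [6], where the corresponding converse is posed as an open question. For constant linear channels, on the other hand, a single-letter formula gives the DoF for almost all gains [7], [8]. Multi-letter coding is known to improve on the Han–Kobayashi region for some small alphabets [9], but that gain does not concern the DoF. We know of no earlier lower bound on the length of alignment schemes that applies to all codes on a time-invariant channel and grows with the alphabet.

In this paper, we prove such a bound within the model of [1]. Given $k\geq 3$ and $\epsilon>0$, we construct one polynomial for which, at all large primes $q$, a zero-error code of length about $2q^k$ achieves $(1/2-\epsilon)K$ degrees of freedom, while at most $2\epsilon K$ can be achieved over $\epsilon q^k$ or fewer slots. In fact, Theorem 2 determines the optimum at every block length to within $\epsilon K$. The channel is designed for this purpose. Its degree and number of users depend on $k$ and $\epsilon$ and are very large, but they do not depend on $q$.

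The achievable scheme repeats a symbol over two matched slots, as in [5] and in Channel Model II of [1]. The converse shows that essentially nothing else is useful. Additive combinatorics was used for DoF converses by Etkin and Ordentlich [10]. We also borrow from sum-product theory [11], [12] the idea that the multipliers which nearly preserve a set behave like a ring. The sum-product theorem for algebras in [12] is intended for low dimension. Our dimension is the block length, so we prove a statement whose constants do not depend on it (Lemma 6).

Section II describes the model, and Section III collects definitions and known results. Section IV proves an upper bound for channels with a known state. Section V constructs the channel and proves the main result. Section VI concludes.

## II. DETERMINISTIC CHANNEL MODEL

Following [1], Receiver $i$ observes

$$Y_i=h(X_i,X_{i+1},\dots,X_{i+K-1}), \tag{1}$$

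where user indices are taken modulo $K$ and all symbols lie in $\mathbb Z_q$ for a prime $q$. The polynomial $h$ has integer coefficients and is the same for every $q$. The messages are independent, and there is no feedback or cooperation.

## III. PRELIMINARIES AND DEFINITIONS

A signal over $n$ slots is an element of the ring $\mathbb Z_q^n$, with slotwise operations. We write $u(t)$ for the entry of $u$ in slot $t$, and $u|_T$ for its restriction to a set $T$ of slots. For $A\subseteq\mathbb Z_q^n$, let $A|_T=\{u|_T:u\in A\}$. We say that $\beta$ is a *function of* $s=(s_1,\dots,s_D)$ if $\beta(t)=\beta(t')$ whenever $s_a(t)=s_a(t')$ for all $a$.

Entropy and mutual information are measured to the base $q^n$, so every signal has entropy at most 1.

**Definition 1** (Degrees of Freedom). *Let*

$$\mathrm{DoF}(q,n)=\max\sum_{i}I(X_i;Y_i),$$

*where the maximum is over independent inputs $X_i\in\mathbb Z_q^n$, and let*

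$$\mathrm{DoF}=\limsup_{q\to\infty}\ \sup_n\ \mathrm{DoF}(q,n).$$

The sum capacity is $\sup_n\mathrm{DoF}(q,n)\log q$ [13], so this is the normalized sum capacity considered in [1]. By Fano's inequality, a code of length $n$, with rates $R_i$ in bits and error probability at most $P_e$, satisfies

$$(1-P_e)\sum_iR_i\le \mathrm{DoF}(q,n)\log_2q+K/n. \tag{2}$$

**Remark 1.** *If $h$ is a nonzero linear form, then $\lim_{q\to\infty}\mathrm{DoF}(q,1)=\mathrm{DoF}$.*

This is the usual digit argument (compare [14]). Fix a prime $p$ and optimal inputs of length $n$ over $\mathbb Z_p$. Let $B=2cp$, where $c$ is the sum of the absolute values of the coefficients of $h$. Each user writes $\lfloor n^{-1}\log_Bq\rfloor$ independent copies of its input as the base-$B$ digits of one symbol of $\mathbb Z_q$. At a receiver, each digit position carries an integer of absolute value less than $B/2$, and all these integers can be recovered. Hence $\liminf_q\mathrm{DoF}(q,1)\ge\mathrm{DoF}(p,n)\log p/\log B$. Now optimize over $n$ and let $p\to\infty$.

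**Definition 2** (Leakage). *For random signals $U,V$, define*

$$\Delta(U;V)=H(U+V)-H(V)=I(U;U+V),$$

*where $U$ and $V$ are first replaced by independent copies.*

The next lemma lists standard entropy sumset inequalities (see, e.g., [15]).

**Lemma 1.** *Let $u\in\mathbb Z_q^n$ be fixed, and let $T$ be a set of slots.*

- *(a) $\Delta(U;V+W)\le\Delta(U;V)$ if $V,W$ are independent.*
- *(b) $\Delta(uU;uV)\le\Delta(U;V)$, and $H(U|_T)\le H(V|_T)+\Delta(U;V)$.*
- *(c) $\Delta(U;W)\le\Delta(U;V)+\Delta(V;W)$.*
- *(d) $\Delta(U+U';V)\le\Delta(U;V)+\Delta(U';V)$ if $U,U'$ are independent.*
- *(e) For any joint law of $U,U'$, the leakage $\Delta(U+U';V)$ is at most $\Delta(U;V)+H(U')$, and also at most $\Delta(U;V)+\Delta(U';V)+2\Delta(V;V)$.*

*Proof:* Part (a) and the first claim of (b) are data processing. The second claim of (b) follows by taking $u$ to be the indicator of $T$. For (c), with all variables independent,

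$$H(U+W)\le H(U+V+W)=H(W)+\Delta(V;W)+\Delta(U;V+W),$$

and (a) applies. Similarly, (d) follows from $\Delta(U+U';V)=\Delta(U;V)+\Delta(U';U+V)$.

The first bound in (e) is subadditivity of entropy. For the second, let $V_1,V_2$ be independent copies of $V$, independent of $(U,U')$. Then

$$\Delta(U+U';V_1+V_2)\le I(U,U';U+V_1,U'+V_2)\le\Delta(U;V)+\Delta(U';V).$$

Since $\Delta(V_1+V_2;V)\le2\Delta(V;V)$ by (d), the claim follows from (c). ∎

**Lemma 2.** *Let $U_i$, $i\in\mathbb Z_M$, be random signals, and let $w,m\ge1$. With the summands taken independent,*

$$\frac1M\sum_i\Delta(U_i;U_{i+w}+U_{i+2w}+\dots+U_{i+mw})\le\frac1m.$$

*Proof:* Let $a_j$ be the average over $i$ of $H(U_{i+w}+\dots+U_{i+jw})$, with $a_0=0$. By a shift of $i$, the left side with $j$ in place of $m$ equals $a_{j+1}-a_j$. These differences are non-increasing by Lemma 1(a), and their sum over $0\le j\le m$ is at most 1. ∎

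We also use three known results.

**Lemma 3** (Bourgain, [16]). *For $0<\delta<1/4$ and $r\ge2$, there is $\delta'>0$ such that the following holds for all sufficiently large primes $q$. If $B_1,\dots,B_r\subseteq\mathbb Z_q$ satisfy $|B_j|>q^\delta$ and $\prod_j|B_j|>q^{1+\delta}$, then*

$$\Big|\sum_{x_j\in B_j}e^{2\pi\mathrm i\,x_1\cdots x_r/q}\Big|<q^{-\delta'}\prod_j|B_j|.$$

**Lemma 4** (Blum–Luby–Rubinfeld, [17]). *Let $\phi$ be a map between finite abelian groups. Suppose that $\phi(y)+\phi(z)\ne\phi(y+z)$ for at most a fraction $\theta<1/6$ of all pairs. Then $\phi$ agrees with a homomorphism on at least a fraction $1-2\theta$ of its domain.*

**Lemma 5** (Expander Mixing). *For $k\ge3$ and $\epsilon>0$, there are $N\ge1/\epsilon$ and matrices $g_r\in SL_k(\mathbb Z)$, $r\in\mathbb Z_N$, such that for every prime $q$ and all $S,T\subseteq\mathbb Z_q^k\setminus\{0\}$,*

$$\Big|\frac1N\sum_r|g_rS\cap T|-\frac{|S||T|}{q^k-1}\Big|\le\epsilon\sqrt{|S||T|}.$$

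*Proof:* This is Margulis's argument. The group $SL_k(\mathbb Z)$ has Kazhdan's property (T), and it acts transitively on $\mathbb Z_q^k\setminus\{0\}$. Hence the lazy random walk on a fixed symmetric generating set has norm at most $\gamma<1$ on functions of mean zero, with $\gamma$ independent of $q$ [18, Chs. 3, 4]. List all words of a sufficiently large fixed length in the steps of this walk, and apply the norm bound to the indicators of $S$ and $T$. ∎

## IV. UPPER-BOUND

In this section, the direct gain $\beta$ and a state $s$ are arbitrary sequences known to all users. We construct an interference term that blocks almost all communication when $\beta$ is a function of $s$.

**Theorem 1.** *For every $0<\epsilon<1$ and $D\ge1$, there are integers $L,q_0$ and a polynomial $G\in\mathbb Z[s_1,\dots,s_D,x_1,\dots,x_{L-1}]$ with the following property.*

*Let $q\ge q_0$ be prime, $n\ge1$ and $M\ge L$. Fix $s_1,\dots,s_D,\beta\in\mathbb Z_q^n$, and suppose that $\beta$ can be made a function of $s$ by changing at most $E$ entries. Then, for any independent inputs $X_i\in\mathbb Z_q^n$, $i\in\mathbb Z_M$, the outputs*

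$$Y_i=\beta X_i+G(s;X_{i+1},\dots,X_{i+L-1})$$

*satisfy*

$$\frac1M\sum_iI(X_i;Y_i)\le2\epsilon+\frac En.$$

### A. A Sum-Product Lemma

For $A\subseteq\mathbb Z_q^n$, let $A^{[c]}$ be the set of values of formulas that use addition, multiplication, and at most $c$ occurrences of elements of $A$. Define

$$\rho(T)=\frac{\log\big|A|_T\big|}{n\log q}.$$

This set function is monotone and subadditive, and $\rho(T)\le|T|/n$.

**Lemma 6.** *For every $0<\epsilon<1$ and $D\geq 1$, there are $C$ and $q_0$ such that the following holds for all primes $q\ge q_0$ and all $n$. Suppose that $A\subseteq\mathbb Z_q^n$ contains $1,-1,s_1,\dots,s_D$, and that $\beta$ is a function of $s$. Then some $v\in A^{[C]}$ satisfies*

$$\rho(\{t:v(t)\ne\beta(t)\})\le\epsilon.$$

*Proof:* Put $\theta=\epsilon/20$. Choose an integer $j_0$ with $(1-\theta)^{j_0}\le\epsilon/4$, and put $\delta=\epsilon/(12(D+3)j_0)$. Throughout, $q$ is large in terms of these constants.

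*Step 1: Filling a set of slots.* Choose $r>1+1/\delta$. Take $\delta'$ from Lemma 3, let $r'=\lceil1/\delta'\rceil$, and set

$$\Phi=\sum_{a=1}^{r'}\prod_{b=1}^ry_{ab}.$$

Suppose that the $y_{ab}$ are independent and uniform on subsets of $\mathbb Z_q$ of size greater than $q^\delta$. Lemma 3, applied after dilating one set in each product, bounds every nontrivial Fourier coefficient of the law of $\Phi$ by $1/q$. Hence $\Phi$ takes every value in $\mathbb Z_q$.

Now let $B\subseteq\mathbb Z_q^n$ with $|B|>q^{3\delta n}$. We claim that there is a set $J$ of more than $\delta n$ slots such that the values of $\Phi$, with arguments in $B$, restrict onto all of $\mathbb Z_q^J$.

For $t=n,n-1,\dots,1$, prune $B$ as follows. Group the remaining vectors by their first $t-1$ entries. Call a group *rich* if more than $q^\delta$ symbols occur in it at slot $t$. Keep either all rich groups or all other groups, whichever retains more vectors, and put $t$ in $J$ in the first case. Later stages either delete such a group or leave it intact. The final set $B'$ therefore satisfies

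$$2^{-n}|B|\le|B'|\le q^{|J|+\delta n}.$$

Since $q^\delta\ge2$, this gives $|J|>\delta n$.

Choose the $rr'$ arguments of $\Phi$ from $B'$ simultaneously, one slot at a time from the left. At each $t\in J$, every argument has more than $q^\delta$ possible next symbols, so $\Phi$ can be given any desired value there. This proves the claim.

*Step 2: A maximal filled set.* We find an integer $c$, bounded in terms of $\delta$, and a set $P$ of slots such that $A^{[c]}|_P=\mathbb Z_q^P$ and

$$e\in A^{[5c]},\ e|_P=0\quad\Longrightarrow\quad\rho(\operatorname{supp}e)\le3\delta. \tag{3}$$

Start with $c=1$ and $P=\emptyset$. If $e$ violates (3), then $B=eA$ has more than $q^{3\delta n}$ elements, all vanishing on $P$. The set $J$ from Step 1 is disjoint from $P$, since the values of $\Phi$ on $B$ also vanish on $P$. Adding these values to $A^{[c]}$ gives every pattern on $P\cup J$. Replace $P$ by $P\cup J$ and $c$ by $c+rr'(5c+1)$. This can happen at most $1/\delta$ times.

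*Step 3: The remaining slots.* For each $y\in\mathbb Z_q^P$, choose $u_y\in A^{[c]}$ with $u_y|_P=y$. For independent uniform $y,y',z\in\mathbb Z_q^P$, consider the $D+3$ vectors

$$u_y+u_z-u_{y+z}, \tag{4}$$

$$u_yu_{y'}+u_z-u_{yy'+z}, \tag{5}$$

$$a+u_z-u_{a|_P+z},\qquad a\in\{1,s_1,\dots,s_D\}. \tag{6}$$

They belong to $A^{[5c]}$ and vanish on $P$. By (3), the union of their supports has $\rho$-value at most $3\delta(D+3)$.

Let $T_0$ consist of the slots that lie in this union with probability greater than $\theta$. On average, $j_0$ independent samples of the union cover all but at most $(1-\theta)^{j_0}n$ slots of $T_0$. Therefore

$$\rho(T_0)\le3\delta(D+3)j_0+(1-\theta)^{j_0}\le\epsilon/2.$$

Fix $t\notin T_0$. By (4) and Lemma 4, the map $y\mapsto u_y(t)$ agrees with a homomorphism $\lambda$ except with probability $2\theta$. As $q$ is prime, $\lambda$ is linear.

Each of the four indices in (5) is uniform, so $\lambda(y)\lambda(y')-\lambda(yy')$ is nonzero with probability at most $9\theta<1/2$. A nonzero bilinear form is nonzero with probability at least $(1-1/q)^2>1/2$. Thus $\lambda$ is multiplicative.

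By (6), the identity $a(t)=\lambda(a|_P)$ holds with probability at least $1-5\theta>0$. It does not involve $z$, so it is true. In particular, $\lambda(1)=1$. A unital ring homomorphism $\mathbb Z_q^P\to\mathbb Z_q$ is evaluation at one slot, say $t'\in P$. Hence $s_a(t)=s_a(t')$ for all $a$, and so

$$\beta(t)=\beta(t')=\lambda(\beta|_P).$$

It follows that $v=u_{\beta|_P+z}-u_z\in A^{[2c+1]}$ agrees with $\beta$ at $t$ except with probability $4\theta$. For some $z$, it disagrees with $\beta$ in at most $4\theta n$ slots outside $T_0$. The set of all disagreements then has $\rho$-value at most $\epsilon/2+4\theta\le\epsilon$. ∎

### B. The Interference Polynomial

Take $C$ from Lemma 6. Choose an integer $d$ so large that $\eta=2d^{-1/4}$ satisfies $(3C+5)\eta\le\epsilon/2$, and put $m=(D+4)d^2$.

For a polynomial $F$ in $s$ and $x_0,x_1,\dots$, let $F^{(j)}$ denote the result of replacing every $x_i$ by $x_{i+j}$. Start with $G_0=x_0$ and $L_0=1$. Given $G_\ell$ and $L_\ell$, put $w_{\ell,a}=(m+1)^aL_\ell$ and define

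$$Z_\ell=\sum_{j=1}^mx_{jw_{\ell,0}},\qquad V_{\ell,a}=\sum_{j=1}^mG_\ell^{(jw_{\ell,a})}\quad(1\le a\le D+3),$$

$$G_{\ell+1}=V_{\ell,1}-V_{\ell,2}+Z_\ell V_{\ell,3}+\sum_{a=1}^Ds_aV_{\ell,a+3},\qquad L_{\ell+1}=w_{\ell,D+4}. \tag{7}$$

By induction, $G_\ell$ involves only the $x_j$ with $j<L_\ell$. The summands of $Z_\ell,V_{\ell,1},\dots,V_{\ell,D+3}$ therefore use pairwise disjoint sets of $x$-variables, and none uses $x_0$. Set $G=G_d$ and $L=L_d$.

*Proof of Theorem 1:* Changing $E$ entries of $\beta$ changes $\beta X_i$ by a signal of entropy at most $E/n$. By Lemma 1(e), it suffices to treat $E=0$.

For User $i$, evaluate all the polynomials above at $x_j=X_{i+j}$. Since $M\ge L$, distinct variables correspond to distinct users. Let

$$\sigma_i=\sum_{\ell=0}^{d-1}\Big(\Delta(X_i;Z_\ell)+\sum_{a=1}^{D+3}\Delta(G_\ell;V_{\ell,a})\Big).$$

By Lemma 2, the average of $\sigma_i$ is at most $d(D+4)/m=1/d$. Hence $\sigma_i\le d^{-1/2}$ for all but a fraction $d^{-1/2}\le\eta$ of the users. Fix such a user, and write $\sigma=\sigma_i$.

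Entropies lie in $[0,1]$, so some $\ell\in\{1,\dots,d-1\}$ satisfies

$$H(G_{\ell+1})-H(G_\ell)\le1/(d-1). \tag{8}$$

Put $W=G_\ell$ and $Z=Z_\ell$. For every $j$, Lemma 1(a) and (7) give $\Delta(G_j;G_{j+1})\le\Delta(G_j;V_{j,1})$. By Lemma 1(c),

$$\Delta(X_i;W)\le\sigma,\qquad\Delta(W;G)\le\sigma. \tag{9}$$

For a fixed $u\in\mathbb Z_q^n$, define $\|u\|=\Delta(uW;W)$. Parts (b), (c) and (e) of Lemma 1 give

$$\|uu'\|\le\|u\|+\|u'\|,\qquad\|u+u'\|\le\|u\|+\|u'\|+2\|1\|. \tag{10}$$

Let $G^z$ be the expression for $G_{\ell+1}$ in (7), with $Z$ replaced by a fixed vector $z$. Its law is that of $G_{\ell+1}$ given $Z=z$. For each $u\in\{1,-1,z,s_1,\dots,s_D\}$, it has an independent summand of the form $uV_{\ell,a}$. So $\Delta(uW;G^z)\le\sigma$ by Lemma 1(a), (b). With fresh independent copies $W',W''$ of $W$, Lemma 1(d) gives

$$H(W)+\|u\|=H(W'+uW'')\le H(G^z+W'+uW'')\le H(G^z)+2\sigma.$$

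The average of $H(G^z)$ under the law of $Z$ is at most $H(G_{\ell+1})$. By (8), each of $\|1\|$, $\|-1\|$, $\|s_a\|$ and $\mathbb E_{z\sim Z}\|z\|$ is at most

$$1/(d-1)+2\sigma\le\eta^2.$$

Thus $A=\{u:\|u\|\le\eta\}$ contains $1,-1,s_1,\dots,s_D$, and $\Pr(Z\notin A)\le\eta$.

Apply Lemma 6 to $A$. We obtain $v\in A^{[C]}$ that agrees with $\beta$ outside a set $T$ with $\rho(T)\le\epsilon$. By (10) and induction on the formula, $\|v\|\le3C\eta$. Conditioning on whether $Z\in A$ shows that $H(Z|_T)\le\epsilon+\eta+1/\log_2q$. By Lemma 1(b),

$$H((\beta-v)X_i)\le H(X_i|_T)\le\sigma+\epsilon+\eta+1/\log_2q. \tag{11}$$

Finally, $G$ is independent of $X_i$. Combining Lemma 1 with (9) and (11),

$$\begin{aligned}I(X_i;Y_i)&=\Delta(\beta X_i;G)\\&\le\Delta(vX_i;vW)+\Delta(vW;W)+\Delta(W;G)+H((\beta-v)X_i)\\&\le\epsilon+(3C+4)\eta+1/\log_2q.\end{aligned}$$

The excluded users add at most $\eta$ to the average. The result follows once $1/\log_2q\le\epsilon/2$. ∎

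## V. ACHIEVABILITY AND CONVERSE: MAIN RESULT

For $\tau>0$ with fractional part $\{\tau\}$, let

$$\psi(\tau)=\frac{\lfloor\tau\rfloor+\{\tau\}^2}{2\tau}.$$

Note that $\psi(\tau)=\tau/2$ for $\tau\le1$. Also, $\psi\le1/2$, with equality at the positive integers.

**Theorem 2.** *For every integer $k\ge3$ and every $\epsilon>0$, there are $K$, $q_0$ and an integer polynomial $h$ such that the channel (1) satisfies*

$$\left|\frac{\mathrm{DoF}(q,n)}K-\psi\!\left(\frac n{2(q^k-1)}\right)\right|\le\epsilon$$

*for all primes $q\ge q_0$ and all $n\ge1$. The lower bound is achieved by a zero-error code of length $n$.*

We prove this for $\epsilon<1/4$ with $4\epsilon$ on the right side, which suffices. Write $Q=q^k-1$ and $\tau=n/(2Q)$.

### A. The Channel

Take $N$ and the matrices $g_r$ from Lemma 5. Put $\kappa=k(N-1)$ and $D=\kappa+\kappa^2+\kappa^3$, and take $G$ and $L$ from Theorem 1. Choose $M\ge\max\{L,4k+4,1/\epsilon\}$, and let $K=NM$.

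Divide the users into $N$ classes. For $0\le r<N$, Class $r$ has inputs $X_{r,j}=X_{r+Nj}$, $j\in\mathbb Z_M$. Class indices are taken modulo $N$.

In each slot, the *label* of Class $r$ is the vector $(\xi_r,\zeta_r)\in\mathbb Z_q^k\times\mathbb Z_q^k$ whose $a$-th entry, for $1\le a\le2k$, is

$$\sum_{j\in\mathbb Z_M}X_{r,j+a}\prod_{b=2k+2}^{M-1}X_{r,j+b}. \tag{12}$$

The $j$-th product omits exactly the positions $j,\dots,j+2k+1$. This gives the following two properties:

1) If $X_{r,0}=X_{r,2k+2}=0$, then every product vanishes, and the label is zero.
2) If the class sends $(0,c_1,\dots,c_{2k},0,1,\dots,1)$, then only $j=0$ contributes, and the label is $(c_1,\dots,c_{2k})$.

The *view* of Class $r$ consists of the other labels, written as $\xi=(\xi_{r-j})_{j=1}^{N-1}$ and $\zeta=(\zeta_{r-j})_{j=1}^{N-1}$ in $\mathbb Z_q^\kappa$. Its state is

$$s^{(r)}=\Big((g_j\xi_{r-j}+\zeta_{r-j})_{j=1}^{N-1},\ \ \xi\otimes\zeta,\ \ \xi\otimes\xi\otimes\zeta\Big)\in\mathbb Z_q^D. \tag{13}$$

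Its direct gain $\beta_r$ is the first coordinate of $\sum_{c\ne r}\zeta_c$. The channel is

$$Y_{r,j}=\beta_rX_{r,j}+G(s^{(r)};X_{r,j+1},\dots,X_{r,j+L-1}). \tag{14}$$

The label (12) is invariant under rotation within a class, and (13) uses only relative class indices. Hence (14) has the form (1), with $h$ independent of $q$.

**Lemma 7.** *Suppose that two slots give Class $r$ the same state but different views. Then they can be named $t,t'$ so that $\zeta(t)=0$, $\xi(t')=0$, and $\zeta_c(t')=g_{r-c}\,\xi_c(t)$ for every $c\ne r$.*

*Proof:* If $\xi\otimes\zeta\ne0$, the last two components of (13) determine $\xi$, and the first then determines $\zeta$. So each of the two views has $\xi=0$ or $\zeta=0$. Since the $g_j$ are invertible, the first component allows only one view of each kind, and these are related as stated. ∎

### B. Achievability

**Encoding:**

Class 0 sends no data, and uses property 1) or 2) to set its label. In every other class, the users in positions $0$ and $2k+2$ always send zero. The labels of these classes are then zero, whatever the remaining users send.

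A *round* on a set $S\subseteq\mathbb Z_q^k\setminus\{0\}$ has $2|S|$ slots, in which Class 0 uses the labels $(x,0)$ and $(0,x)$ for $x\in S$. We run $\lfloor\tau\rfloor$ rounds on the full set and one round on a set of size $\lfloor\{\tau\}Q\rfloor$. The last set contains as few vectors with first coordinate zero as possible. In every round, at most $|S|/q$ vectors of $S$ then have first coordinate zero. Any leftover slot is idle.

Within a round, Class $r\ne0$ pairs the slots labeled $(x,0)$ and $(0,g_rx)$ whenever $x,g_rx\in S$ and $(g_rx)_1\ne0$. Each of its $M-2$ active users sends one new message symbol in both slots of each pair, and sends zero in unpaired slots.

**Decoding:**

In the two slots of a pair, the state and all inputs of Class $r$ are the same, so the term $G$ in (14) is the same. The direct gains are $0$ and $(g_rx)_1\ne0$. Each active receiver subtracts its two observations and recovers its symbol without error.

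It remains to count pairs. A round gives Class $r\neq 0$ at least $|g_rS\cap S|-|S|/q$ pairs. By Lemma 5, the average of this expression over $r\in\mathbb Z_N$ is at least $|S|^2/Q-(\epsilon+1/q)|S|$. Summing over the rounds,

$$\sum|S|\le\frac n2,\qquad\sum\frac{|S|^2}Q\ge Q\big(\lfloor\tau\rfloor+\{\tau\}^2\big)-2\{\tau\}\ge n\psi(\tau)-\frac nQ.$$

Omitting Class 0 costs at most $1/(2N)$ in the average rate per user, and the silent users cost at most $1/M$. For $q\ge1/\epsilon$, we obtain

$$\frac{\mathrm{DoF}(q,n)}K\ge\psi(\tau)-\frac1Q-\frac{\epsilon+1/q}2-\frac1{2N}-\frac1M\ge\psi(\tau)-4\epsilon.$$

### C. Converse

Now let the inputs be arbitrary and independent. In particular, the labels may be random and may all be nonzero.

Let $E_r$ be the least number of entries of $\beta_r\in\mathbb Z_q^n$ that must be changed to make it a function of $s^{(r)}$. Give the receivers of Class $r$ all inputs of the other classes. This cannot decrease their mutual informations. It fixes $\beta_r$ and $s^{(r)}$, and leaves the inputs of Class $r$ independent. Theorem 1 yields

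$$\frac1M\sum_jI(X_{r,j};Y_{r,j})\le2\epsilon+\frac{\mathbb E[E_r]}n. \tag{15}$$

We bound $\sum_rE_r$ for each realization of the inputs. The *leader* of a slot is the least $c\in\{0,\dots,N-1\}$ whose label is nonzero, if there is one. Let $n_c$ be the number of slots led by $c$. For $x\ne0$, let $\mu_c(x)$ and $\nu_c(x)$ count the slots led by $c$ in which its label is $(x,0)$ and $(0,x)$, respectively.

Fix $r$, and delete all slots led by $r$. For each $c\ne r$ and $x\ne0$, also delete the smaller of the two families counted by $\mu_c(x)$ and $\nu_c(g_{r-c}x)$.

Suppose that two remaining slots give Class $r$ the same state but different views. By Lemma 7, the same nonempty set of classes $c\ne r$ has nonzero labels in both. Neither slot is led by $r$, so they have the same leader $c$. By Lemma 7 again, they lie in the two families associated with $c$ and some $x$. This is impossible, since one of those families was deleted.

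Thus $\beta_r$ is a function of the state on the remaining slots. It can be redefined on the deleted slots so that this holds everywhere. Therefore

$$E_r\le n_r+\sum_c\sum_{x\ne0}\min\{\mu_c(x),\nu_c(g_{r-c}x)\}=n_r+\sum_c\sum_{b\ge1}|g_{r-c}S_{c,b}\cap T_{c,b}|, \tag{16}$$

where $S_{c,b}=\{x:\mu_c(x)\ge b\}$ and $T_{c,b}=\{x:\nu_c(x)\ge b\}$.

Put $y_{c,b}=(|S_{c,b}|+|T_{c,b}|)/(2Q)$. These numbers lie in $[0,1]$. Their sum is at most $\tau$, since each slot is counted at most once. By convexity, the sum of their squares is at most $\lfloor\tau\rfloor+\{\tau\}^2$. Also, $\sqrt{|S_{c,b}||T_{c,b}|}\le Qy_{c,b}$. Averaging (16) over $r$ and using Lemma 5,

$$\frac1N\sum_rE_r\le\frac nN+Q\sum_{c,b}y_{c,b}^2+\epsilon Q\sum_{c,b}y_{c,b}\le n\Big(\psi(\tau)+\frac{3\epsilon}2\Big).$$

With (15), this gives $\mathrm{DoF}(q,n)/K\le\psi(\tau)+4\epsilon$, and Theorem 2 is proved. ∎

**Corollary 1.** *The channel of Theorem 2 satisfies $|\mathrm{DoF}-K/2|\le\epsilon K$, but for every choice of block lengths $n(q)=o(q^k)$,*

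$$\limsup_{q\to\infty}\mathrm{DoF}(q,n(q))\le\epsilon K.$$

*Moreover, for primes $q\ge q_0$, the inequality $\mathrm{DoF}(q,n)\ge\alpha K$ requires $n\ge4(\alpha-\epsilon)(q^k-1)$.*

*Proof:* Use $\psi(1)=1/2$ and $\psi(\tau)\le\min\{1,\tau\}/2$. ∎

By (2), the same limits apply to codes with vanishing error probability. In particular, the two limits in Definition 1 cannot be exchanged for polynomial channels, although Remark 1 allows this for linear ones.

## VI. CONCLUSION

We have constructed polynomial interference channels with nearly $K/2$ degrees of freedom, almost all of which are lost unless the block length is of order $q^k$. The exponent $k\ge 3$ is arbitrary. Consequently, short schemes such as those of [1] cannot be extended to achieve a constant fraction of the DoF of every polynomial channel, even if their length is allowed to grow as a fixed power of $q$.

Our construction needs many users and a high degree. It remains open whether the required block length can grow with $q$ for three users or for quadratic channels, and whether a single channel can require a length that exceeds every power of $q$.
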